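# Zero Variance Is Not Determinism: The Price of Variance Adaptivity in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent regret bounds for linear Markov decision processes (MDPs) with dimension $d$ and horizon $H$ have a leading term $\tilde O(d\sqrt{H\,\mathrm{Var}_K})$, where $\mathrm{Var}_K$ is the variance accumulated in $K$ episodes. They also have a remainder, currently $\tilde O(d^5H^4)$ (Zhao et al., 2026), which is usually read as the cost of learning a deterministic environment. We show that the remainder must also pay for noise that never occurs.

Every algorithm with nontrivial worst-case regret loses $\tilde\Omega(d^2H^2)$ on some MDP in which all value functions have zero variance. A learner who is told that the variance is zero loses only $O(dH^2)$. In contrast, adapting to determinism is free: one algorithm can be variance-adaptive and have the optimal regret $\tilde O(dH^2)$ on deterministic MDPs.

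We also give an algorithm, not computationally efficient, that takes a bound $b\le H$ on the range of the transition noise in the optimal value and has regret

$$\tilde O\big(d\sqrt{H\,\mathrm{Var}_K}+b\,d^2H^2+dH^2\big).$$

The last term is optimal, and the middle term is optimal up to one factor of $H$. Without prior knowledge ($b=H$) the remainder is $\tilde O(d^2H^3)$, so its optimal dependence on $d$ is quadratic. For $b\le1$ we determine the minimax regret for every $K$, up to logarithmic factors.

## 1 Introduction

Linear MDPs (Jin et al., 2020) are a basic model of reinforcement learning (RL) with function approximation. Their worst-case regret is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). Variance-dependent bounds improve on this rate when there is little noise. The strongest one we know of is due to Zhao et al. (2026):

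$$\mathrm{Regret}(K)=\tilde O\big(d\sqrt{H\,\mathrm{Var}_K}+d^5H^4\big).$$

Here $\mathrm{Var}_K$ is the smaller of two cumulative variances along the learner's trajectory: that of the optimal value function and that of the played policies' value functions.

The remainder is what survives when $\mathrm{Var}_K=0$, and it is customary to report it as the regret in the "deterministic regime". In simpler models this reading is accurate. Variance-adaptive algorithms have remainder $\tilde O(d)$ in linear bandits (Zhao et al., 2023) and $\tilde O(SAH^2)$ in tabular MDPs (Zhang et al., 2024a). Both match the cost of learning an environment known to be deterministic. The corresponding cost for linear MDPs is $dH^2$ (Wen and Van Roy, 2017), so one might expect a sharper analysis to reduce $d^5H^4$ to $dH^2$.

However, the variance also vanishes when transitions are random but lead only to states of equal value. A learner can see that a transition is predictable. It may need a great deal of exploration to see that two states have the same value. This suggests the following question:

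> *Is a linear MDP with zero variance as easy as a deterministic one, and does the answer depend on whether the learner knows that the noise is small?*

**Table 1.** Regret bounds up to logarithmic factors. "Variance-free" means that every policy's value function has zero conditional variance. The parameter $b$ is a known bound on the noise range (Definition 3.2). Rows without $b$ use no prior knowledge. The lower bounds hold under the conditions of Section 5.

| Algorithm | Regret bound | Deterministic | Variance-free | Efficient? |
|---|---|---|---|---|
| LSVI-UCB++ (He et al., 2023) | $d\sqrt{H^3K}+d^7H^8$ | no improvement | no improvement | ✓ |
| VA-LSVI-UCB++ (Zhao et al., 2026) | $d\sqrt{H\mathrm{Var}_K}+d^5H^4$ | $d^5H^4$ | $d^5H^4$ | ✓ |
| **Det-Check**, then VA-LSVI-UCB++ | $d\sqrt{H\mathrm{Var}_K}+d^5H^4$ | $dH^2$ | $d^5H^4$ | ✓ |
| **Det-Check, then Window-UCB** | $d\sqrt{H\mathrm{Var}_K}+d^2H^3$ | $dH^2$ | $d^2H^3$ | ✗ |
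| **The same, given $b$** | $d\sqrt{H\mathrm{Var}_K}+bd^2H^2+dH^2$ | $dH^2$ | $bd^2H^2+dH^2$ | ✗ |
| **Lower bound** | | $dH^2$ | $d^2H^2$ | |
| **Lower bound, given $b$** | | $dH^2$ | $bd^2H+dH^2$ | |

**Main contributions.** Zero variance is as easy as determinism if it is known in advance, and harder by a factor $\tilde\Omega(d)$ if it is not.

- **Variance adaptivity has a price.** Every variance-dependent bound valid on all linear MDPs has remainder $\tilde\Omega(d^2H^2)$ (Theorem 5.3).
- **A remainder with optimal dimension dependence.** Window-UCB reduces the remainder from $d^5H^4$ to $d^2H^3$ and keeps the leading term. Given $b$, its remainder decreases linearly in $b$ to the deterministic cost $dH^2$ (Theorem 5.1). For $b\le 1$ it is minimax optimal with no burn-in period (Corollary 5.7).
- **Adapting to determinism is free.** An efficient initial phase gives any algorithm regret $\tilde O(dH^2)$ on deterministic linear MDPs, at an additive cost of $\tilde O(dH^2)$ on all others (Theorem 5.5).

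**Notation.** We write $[n]=\{1,\dots,n\}$, $(y)_+=\max\{y,0\}$, $[y]_{[l,u]}=\min\{\max\{y,l\},u\}$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The Euclidean norm is $\|\cdot\|$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants. A tilde also hides polylogarithmic factors in $d,H,K,1/\delta$. Inequalities between functions are pointwise.

## 2 Related Work

**RL with linear function approximation.** Zanette et al. (2020) obtain the optimal dependence on $d$ by optimizing over a $d$-parameter class of value functions. Zhang et al. (2024b) maintain a separate confidence set for each function in a net. We use both ideas, together with monotone value updates (Azar et al., 2017; He et al., 2023).

When transitions are known to be deterministic, Wen and Van Roy (2017) bound the number of suboptimal episodes by a dimension count. Mhammedi et al. (2026) give efficient algorithms for deterministic transitions under linear Bellman completeness. Our support levels apply a dimension count at every value threshold, which allows random transitions.

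**Variance-aware bandits and problem-dependent RL.** Li and Sun (2023) and Huang et al. (2023) gave variance-aware bounds for linear MDPs. Zhao et al. (2026) removed the polynomial dependence on $K$ from the remainder, and we use their value-difference argument in Lemma B.2. Our confidence sets belong to the test-based family of Zhang et al. (2021) and Kim et al. (2022). Lemma B.1 uses the uncertainty weighting of Zhou and Gu (2022), in the analysis only.

Zhou et al. (2023) give a tabular algorithm that is optimal in both stochastic and deterministic MDPs. They also observe that zero variance does not imply determinism. The result closest in spirit to our lower bound is by Zamir et al. (2026), who show that not knowing the bias span increases the lower-order regret in average-reward tabular MDPs. Our separation concerns the variance and the feature dimension. Its construction places the hypercube transitions of Zhou et al. (2021) inside a combination lock.

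## 3 Preliminaries

**Episodic MDPs.** An MDP has a state space $\mathcal S$ with measurable singletons, a finite action set $\mathcal A$, kernels $\mathbb P_h$, and known deterministic rewards $r_h\in[0,1]$ for $h\in[H]$. We write $x=(s,a)$ and

$$[\mathbb P_hf](x)=\mathbb E_{s'\sim\mathbb P_h(\cdot|x)}f(s'),\qquad \mathbb V_hf=\mathbb P_hf^2-(\mathbb P_hf)^2 .$$

The value function of a deterministic Markov policy $\pi$ is $V_h^\pi$. The optimal value function satisfies $V_h^*(s)=\max_a[r_h+\mathbb P_hV_{h+1}^*](s,a)$. All value functions vanish at stage $H+1$.

**Definition 3.1 (Linear MDP; Jin et al., 2020).** There is a known map $\phi$ into $\mathbb R^d$ with $\|\phi(x)\|\le1$ such that, for every $h$ and every bounded measurable $f$,

$$[\mathbb P_hf](x)=w_h(f)^\top\phi(x)\quad\text{for some }w_h(f)\text{ with }\|w_h(f)\|\le\sqrt d\,\|f\|_\infty .$$

Moreover, $r_h(x)=\mu_h^\top\phi(x)$ with $\|\mu_h\|\le\sqrt d$.

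**Definition 3.2 (Noise range).** For $b\in[0,H]$, the class $\mathcal M(b)$ consists of the linear MDPs with the following property. For every $(h,x)$, some interval of length $b$ contains $V^*_{h+1}(s')$ for $\mathbb P_h(\cdot|x)$-almost every $s'$. An MDP is *variance-free* if $\mathbb V_hV_{h+1}^\pi\equiv0$ for all $h$ and all $\pi$.

The intervals are unknown and may depend on $(h,x)$, so values can spread over $[0,H]$ even when $b=0$. The classes are nested:

$$\text{deterministic}\ \subset\ \text{variance-free}\ \subset\ \mathcal M(0)\ \subset\ \mathcal M(b)\ \subset\ \mathcal M(H)=\text{all linear MDPs}.$$

**Protocol, regret and variances.** In episode $k$ the environment chooses $s_1^k$, possibly adaptively. The learner chooses a policy $\pi^k$, possibly at random. Let $x_h^k=(s_h^k,a_h^k)$ and $\phi_h^k=\phi(x_h^k)$. Define

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),$$

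$$\mathrm{Var}_K=\min\Big\{\sum_{k,h}[\mathbb V_hV^*_{h+1}](x_h^k),\ \sum_{k,h}[\mathbb V_hV^{\pi^k}_{h+1}](x_h^k)\Big\}.$$

Throughout, $\delta\in(0,1)$, $\varepsilon=1/(KH)$ and $\iota=\ln(4dHK/\delta)$.

## 4 The Proposed Algorithms

Window-UCB maintains upper bounds $U_{k,h}$ on $\mathbb P_hV^*_{h+1}$. For each pair $x$, it first locates a window of length $b$ on the value axis. It then estimates expectations of value functions clipped to that window.

> **Algorithm 1: Window-UCB**
>
> **Input:** $b$, $K$, $\delta$. Set $U_{0,h}\equiv H-h$ and $V_{k,H+1}\equiv0$.
>
> For $k=1,\dots,K$:
>
> 1. For $h=H,\dots,1$, define $t_{k,h}$ by (4.1) and $U_{k,h}$ by (4.4). Set $V_{k,h}(s)=\max_a[r_h+U_{k,h}](s,a)$.
> 2. Play the policy $\pi^k$ that is greedy for $r_h+U_{k,h}$.
> 3. Record the labels $y_h^k=V_{k,h+1}(s_{h+1}^k)$ for $h\in[H]$.

### 4.1 Support Levels

Let $\mathcal T=\{0,\varepsilon,2\varepsilon,\dots,H\}$. The *support level* of $x$ is

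$$t_{k,h}(x)=\min\Big\{t\in\mathcal T:\ t=H\ \text{ or }\ \phi(x)\in\mathrm{span}\{\phi_h^i:\ i<k,\ y_h^i\le t\}\Big\}.\tag{4.1}$$

The window of $x$ is $[t_{k,h}(x),\,t_{k,h}(x)+b]$.

### 4.2 Regression Inside a Window

**Targets.** Let $\mathcal V_h$ consist of the zero function and the functions

$$s\mapsto\Big[\max_a\{r_h(s,a)+w^\top\phi(s,a)\}-\varepsilon\Big]_{[0,H]},$$

where $w$ ranges over a minimal $\varepsilon$-net of the ball of radius $H\sqrt d$. Let $\mathcal V_{H+1}=\{0\}$. Each $\mathcal V_h$ contains a function $V_h^\circ$, unknown to the learner, with

$$V_h^*-2\varepsilon\le V_h^\circ\le V_h^*.\tag{4.2}$$

For $t\in\mathcal T$ and $V,V'\in\mathcal V_{h+1}$, define $f_{t,V,V'}:\mathcal S\to[0,1]$ by

$$t+b\,f_{t,V,V'}=[\max\{V,V'\}]_{[t,t+b]},$$

with $f_{t,V,V'}=0$ if $b=0$. Let $\mathcal G_h$ be the set of these functions.

**Confidence sets.** Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of

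$$\Theta=\{w:\ \|w\|\le\sqrt d,\ \ 0\le w^\top\phi(x)\le1\text{ for all }x\}.$$

For $f\in\mathcal G_h$ and $w,w',z\in\mathcal N$, write $\phi_i=\phi_h^i$ and put

$$\lambda_i=\frac18\cdot\frac{(w-w')^\top\phi_i}{|z^\top\phi_i-(w'^\top\phi_i)^2|+3\varepsilon+|(w-w')^\top\phi_i|},\qquad X_i=\lambda_i\big(w^\top\phi_i-f(s^i_{h+1})\big).$$

These variables test the candidate mean $w$ against a rival with mean $w'$ and second moment $z$. Define

$$\mathcal C_{k,h}(f)=\Big\{w\in\mathcal N:\ \sum_{i<k}(X_i-X_i^2)\le L\ \text{ for all }w',z\in\mathcal N\Big\},\tag{4.3}$$

where $L=1+\ln(2H|\mathcal N|^2\max_h|\mathcal G_h|/\delta)$. The volume bound for nets gives $L=O(d\iota)$. Let

$$\mathrm{UCB}_{k,h}(f,x)=\varepsilon+\max_{w\in\mathcal C_{k,h}(f)}w^\top\phi(x),$$

where an empty maximum equals $1$.

**Update.** With $t=t_{k,h}(x)$, set

$$U_{k,h}(x)=\min\Big\{U_{k-1,h}(x),\ \ t+2\varepsilon+b\max_{\substack{V\in\mathcal V_{h+1}\\ V\le V_{k,h+1}}}\ \min_{V'\in\mathcal V_{h+1}}\mathrm{UCB}_{k,h}(f_{t,V,V'},x)\Big\}.\tag{4.4}$$

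### 4.3 Checking for Determinism

Det-Check is an initial phase that can precede any algorithm. Call a sample $(k,h)$ *predicted* if $\phi_h^k$ is a linear combination $\sum_{i<k}\alpha_i\phi_h^i$. In that case take the coefficients of minimum norm. Let $\hat s_{h+1}^k$ be a previously observed next state $s$ that maximizes $\sum_{i<k:\,s^i_{h+1}=s}\alpha_i$. The phase ends after the first episode in which some prediction $\hat s^k_{h+1}$ differs from $s^k_{h+1}$.

During the phase, the learner performs the backward recursion and greedy play of Algorithm 1, but with

$$U_{k,h}(x)=\Big[\max_{w\in\mathcal D_{k,h}}w^\top\phi(x)\Big]_{[0,H-h]},$$

$$\mathcal D_{k,h}=\Big\{w:\ \|w\|\le H\sqrt d,\ \sum_{i<k:\ (i,h)\text{ predicted}}\big|w^\top\phi_h^i-V_{k,h+1}(s^i_{h+1})\big|\le H\iota\Big\}.$$

If $\mathcal D_{k,h}$ is empty, set $U_{k,h}\equiv H-h$. Values are needed only at observed states, so each episode requires $O(HK|\mathcal A|)$ convex programs of polynomial size.

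## 5 Main Results

**Theorem 5.1 (Three-term regret bound).** Let $b\in[0,H]$. On every MDP in $\mathcal M(b)$, with probability at least $1-3\delta$, Window-UCB satisfies both

$$\mathrm{Regret}(K)\lesssim d\iota\sqrt{H\,\mathrm{Var}_K}+b\,d^2H^2\iota^2+(d+\iota)H^2\tag{5.1}$$

and

$$\mathrm{Regret}(K)\lesssim bH\min\{K,\ d\iota\sqrt K\}+(d+\iota)H^2.\tag{5.2}$$

**Remark 5.2 (No prior knowledge).** The choice $b=H$ is always valid and gives $\tilde O(d\sqrt{H\mathrm{Var}_K}+d^2H^3)$. Zhao et al. (2026, Appendix C) show that $\mathrm{Var}_K\le4H^2K+16H^2\ln(2/\delta)$ with probability at least $1-\delta$. Our bound therefore reaches the minimax rate once $K\ge d^2H^3$, whereas theirs requires $K\ge d^8H^5$. Their algorithm runs in polynomial time, and Window-UCB does not.

**Theorem 5.3 (The price of adaptivity).** There is an absolute constant $c>0$ such that the following holds. Let $d\ge8$, $H\ge40\ln(d^2H)$ and $b\in(0,H]$. Suppose an algorithm has expected regret less than $bK/128$ on every MDP in $\mathcal M(b)$. Then there is a variance-free linear MDP with a fixed initial state on which

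$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ c\,\frac{b\,d^2H}{\ln^2(dH)} .$$

**Remark 5.4 (Consequence for the remainder).** Suppose an algorithm has regret $\tilde O(F\sqrt{\mathrm{Var}_K}+G)$ with probability $1-\delta$ on all linear MDPs, where $F$ and $G$ are polynomials in $d,H$. Take $\delta=1/K$, and let $K$ be a sufficiently large polynomial in $d,H$. Since $\mathrm{Var}_K\le KH^3$, the hypothesis of Theorem 5.3 holds with $b=H$. Hence $G=\tilde\Omega(d^2H^2)$, however large the polynomial $F$ is. Using another policy's value function in the definition of the variance does not help, because all such variances vanish on the hard instance.

**Theorem 5.5 (Adapting to determinism).** On every linear MDP, with probability at least $1-2\delta$, the regret incurred during Det-Check is $O(dH^2\iota^2)$. On a deterministic linear MDP the phase lasts for all $K$ episodes.

**Remark 5.6 (The separation).** Run Det-Check and then, from scratch, Window-UCB with $b=H$. This algorithm needs no prior knowledge. It has regret $\tilde O(dH^2)$ on deterministic MDPs and $\tilde O(d^2H^3)$ on variance-free MDPs. The first bound is optimal by Lemma C.1, and the second is optimal up to a factor $\tilde O(H)$ by Theorem 5.3. With the input $b=0$, Window-UCB has regret $\tilde O(dH^2)$ on both classes.

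**Corollary 5.7 (Minimax regret for small noise).** For $d\ge8$, $H\ge2$, $b\in[0,1]$ and every $K\ge1$, the minimax expected regret over $\mathcal M(b)$ is

$$\tilde\Theta\Big(\min\{HK,\ dH^2\}+bH\min\{K,\ d\sqrt K\}\Big).$$

**Remark 5.8 (An efficient special case).** Replace (4.4) by $U_{k,h}=\min\{H-h,\ t_{k,h}+b\}$. The resulting algorithm needs only sorting and rank computations. Its expected regret on $\mathcal M(b)$ is at most $dH^2+bHK+1$ (Appendix B.3). It attains the rate of Corollary 5.7 when $b=0$ or $K\le d^2$.

## 6 Overview of Key Techniques

### 6.1 A Lock That May Guard Nothing

The learner chooses between a safe reward and an attempt to open a lock with about $H/2$ stages. At each stage the attempt fails with a small probability, which grows with the Hamming distance between the action and a hidden key. An uninformed attempt almost never succeeds, and learning the keys takes $\tilde\Omega(d^2H)$ attempts.

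We compare two MDPs that differ only in whether a reward lies behind the lock. If there is no reward, every state in the lock has value zero, so the MDP is variance-free. The learner cannot know this until it opens the lock. It must therefore solve the full noisy problem, or accept linear regret when the reward is present.

### 6.2 Locating the Noise by Counting Dimensions

Suppose a sample reaches a state of optimal value at most $t$. Then its state-action pair gives probability zero to values above $t+b$. This probability is linear in the features, so it vanishes on the span of all such samples. The upper end of the window is thus a certain bound, and clipping there preserves optimism.

Clipping at the lower end raises the estimate when the next label falls below the window. Each such fall enlarges the span at every threshold it crosses. Summing over thresholds bounds the total fall by about $dH$ per stage, which gives the term $dH^2$. All remaining statistical errors are multiplied by the window length $b$.

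### 6.3 Pointwise Optimism with a $d$-Dimensional Net

Zhao et al. (2026) cover the class of optimistic value functions, whose metric entropy they bound by $\tilde O(d^3H)$. We regress only on functions from a net of entropy $\tilde O(d)$.

The outer maximum in (4.4) ensures optimism, because $V^\circ_{h+1}$ is feasible. Its maximizer $V$ may lie far below $V^*_{h+1}$ and have large variance on old samples. The inner minimum lets the analysis replace $V$ by $\max\{V,V^\circ_{h+1}\}$. This function lies between $V^\circ_{h+1}$ and every earlier optimistic estimate. Its variance on sample $i$ is therefore controlled by quantities fixed in episode $i$.

## 7 Conclusion and Future Work

In linear MDPs the remainder of a variance-dependent bound has two parts. One is the cost $dH^2$ of noiseless exploration. The other is quadratic in $d$ and proportional to the noise that the learner cannot rule out in advance. It must be paid even when the realized variance is zero.

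Three questions remain open:

1. Our bounds on the second part, $bd^2H$ and $bd^2H^2$, differ by a factor of $H$.
2. We do not know whether (5.1) can be attained in polynomial time.
3. Our upper bound uses an almost-sure bound on the noise. We do not determine the optimal remainder when only a positive bound on the variance is known.

---

## Appendix A. Concentration Analysis and Optimism

Appendices A and B use the standard inequalities stated in Appendix E.

### A.1 Support Levels

We work on the probability-one event that every observed value $V^*_{h+1}(s^i_{h+1})$ lies in the interval that Definition 3.2 assigns to $(h,x_h^i)$.

**Lemma A.1.** Fix $h\in[H]$.

(a) Suppose $V_{i,h+1}\ge V^*_{h+1}$ for all $i<k$. Then for every $x$, we have $V^*_{h+1}(s')\le t_{k,h}(x)+b$ for $\mathbb P_h(\cdot|x)$-almost every $s'$.

(b) On every trajectory, $\sum_{k=1}^K(t_{k,h}(x_h^k)-y_h^k)_+\le dH+K\varepsilon$.

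*Proof.* (a) Let $t=t_{k,h}(x)$. The claim is trivial if $t=H$. Otherwise let $g$ be the indicator of $\{V^*_{h+1}>t+b\}$. If $i<k$ and $y_h^i\le t$, then $V^*_{h+1}(s^i_{h+1})\le t$. The interval of $(h,x_h^i)$ is then contained in $(-\infty,t+b]$, so $w_h(g)^\top\phi_h^i=0$. Since $\phi(x)$ lies in the span of these features, $[\mathbb P_hg](x)=0$.

(b) Write $t_k=t_{k,h}(x_h^k)$, and fix $t\in\mathcal T$ with $t<H$. If $y_h^k\le t<t_k$, then $\phi_h^k$ lies outside the span at threshold $t$ and is added to it after episode $k$. This happens at most $d$ times. There are $H/\varepsilon$ such thresholds, and

$$(t_k-y_h^k)_+\le\varepsilon+\varepsilon\,\big|\{t\in\mathcal T:\ y_h^k\le t<t_k\}\big|.$$

Summing over $k$ proves the claim. ∎

### A.2 High-Probability Concentration Event

For $f\in\mathcal G_h$, both $w_h(f)$ and $w_h(f^2)$ belong to $\Theta$. Fix $w_f,z_f\in\mathcal N$ within distance $\varepsilon$ of them, respectively.

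**Lemma A.2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for all $k$, $h$ and $f\in\mathcal G_h$.

(a) $w_f\in\mathcal C_{k,h}(f)$. In particular, $\mathrm{UCB}_{k,h}(f,x)\ge[\mathbb P_hf](x)$ for all $x$.

(b) For every $w\in\mathcal C_{k,h}(f)$, the numbers $\Delta_i=(w-w_f)^\top\phi_h^i$ satisfy

$$\sum_{i<k}\frac{\Delta_i^2}{[\mathbb V_hf](x_h^i)+6\varepsilon+|\Delta_i|}\le22L.$$

*Proof.* Fix $h$ and $f$. Let $\mathbb E_i$ denote expectation given the history up to $x_h^i$. We always have $|\lambda_i|\le1/8$ and $|X_i|\le1/8$. For $|y|\le1/8$,

$$e^{y-y^2}\le1+y,\qquad e^{-y+y^2}\le1-y+2y^2.\tag{A.1}$$

**Step 1: the true parameter survives.** Take $w=w_f$ and fix $w',z$. Then $\mathbb E_iX_i\le\varepsilon$. By (A.1), the process $\exp\sum_{i<k}(X_i-X_i^2-\varepsilon)$ is a supermartingale. By Ville's inequality, except with probability $e^{1-L}$, we have for all $k$

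$$\sum_{i<k}(X_i-X_i^2)\le L-1+K\varepsilon\le L.$$

**Step 2: surviving parameters are accurate.** Fix $w$ and take $(w',z)=(w_f,z_f)$. Put

$$\nu_i=[\mathbb V_hf](x_h^i),\qquad \tilde\nu_i=|z_f^\top\phi_h^i-(w_f^\top\phi_h^i)^2|+3\varepsilon,\qquad A_i=\frac{\Delta_i^2}{\tilde\nu_i+|\Delta_i|}.$$

The choice of $w_f$ and $z_f$ gives $\nu_i\le\tilde\nu_i\le\nu_i+6\varepsilon$. The conditional mean of $w^\top\phi_h^i-f(s_{h+1}^i)$ lies in $[-1,1]$ and is within $\varepsilon$ of $\Delta_i$. Therefore

$$\mathbb E_iX_i\ge\frac{A_i-\varepsilon}8,\qquad \mathbb E_iX_i^2\le\lambda_i^2(\nu_i+|\Delta_i|+\varepsilon)\le\frac{A_i+\varepsilon}{64}.$$

By (A.1), $\mathbb E_ie^{-X_i+X_i^2}\le e^{-3A_i/32+\varepsilon}$. By Ville's inequality, except with probability $e^{1-L}$, we have for all $k$

$$\frac3{32}\sum_{i<k}A_i\le\sum_{i<k}(X_i-X_i^2)+L.$$

If $w\in\mathcal C_{k,h}(f)$, the right side is at most $2L$, which gives (b).

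The two steps use at most $2H|\mathcal N|^2\max_h|\mathcal G_h|$ events. A union bound completes the proof. ∎

### A.3 Optimism

**Lemma A.3.** On $\mathcal E$, we have $U_{k,h}\ge\mathbb P_hV_{h+1}^*$ and $V_h^*\le V_{k,h}\le H$ for all $k,h$. Moreover, $V_{k,h}$ is nonincreasing in $k$.

*Proof.* Monotonicity and the upper bound follow from $U_{k,h}\le U_{k-1,h}\le H-h$. For optimism, use induction on $k$, starting from $U_{0,h}\ge\mathbb P_hV^*_{h+1}$, and backward induction on $h$ within each episode.

By (4.2) and the induction hypothesis, $V^\circ=V^\circ_{h+1}$ is feasible in the maximum in (4.4). Fix $x$ and let $t=t_{k,h}(x)$. For every $V'$, Lemma A.2(a) gives

$$t+b\,\mathrm{UCB}_{k,h}(f_{t,V^\circ,V'},x)\ \ge\ \big[\mathbb P_h[\max\{V^\circ,V'\}]_{[t,t+b]}\big](x)\ \ge\ \big[\mathbb P_h\min\{V^\circ,t+b\}\big](x).$$

By Lemma A.1(a), the last expression equals $[\mathbb P_hV^\circ](x)$. This is at least $[\mathbb P_hV^*_{h+1}](x)-2\varepsilon$. Hence both arguments of the outer minimum in (4.4) are at least $[\mathbb P_hV^*_{h+1}](x)$. ∎

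## Appendix B. Regret Analysis and Proof of Theorem 5.1

### B.1 Summation of Prediction Errors

**Lemma B.1.** Let $\Gamma\ge1$. Consider a sequence of at most $K$ triples $(\phi_k,u_k,v_k)$ with $\|\phi_k\|\le1$, $\|u_k\|\le2\sqrt d$ and $v_k\ge\varepsilon$. Suppose that for every $k$,

$$\sum_{i<k}\frac{(u_k^\top\phi_i)^2}{v_i+|u_k^\top\phi_i|}\le\Gamma.$$

Then

$$\sum_k\min\{1,|u_k^\top\phi_k|\}\lesssim\sqrt{d\iota\Gamma\sum_kv_k}+d\iota\Gamma.$$

*Proof.* Let $\beta^2=\Gamma+1$ and $\Sigma_1=I/(4d)$. Define recursively

$$B_k=\beta\|\phi_k\|_{\Sigma_k^{-1}},\qquad \Sigma_{k+1}=\Sigma_k+\frac{\phi_k\phi_k^\top}{v_k+B_k}.$$

Fix $k$. We show by induction on $j\le k$ that $|u_k^\top\phi_j|\le B_j$. If this holds for all $i<j$, then

$$\|u_k\|_{\Sigma_j}^2\le1+\sum_{i<j}\frac{(u_k^\top\phi_i)^2}{v_i+|u_k^\top\phi_i|}\le\beta^2.$$

The Cauchy–Schwarz inequality then gives the claim for $j$.

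Let $p_k=\|\phi_k\|^2_{\Sigma_k^{-1}}/(v_k+B_k)$. Lemma E.3 gives

$$\sum_k\min\{1,p_k\}\le 2d\ln(1+4K/\varepsilon)\lesssim d\iota.$$

The indices with $p_k\ge1$ therefore contribute $O(d\iota)$. For the other indices, the identity $B_k^2=\beta^2p_k(v_k+B_k)$ implies $B_k\le\beta\sqrt{p_kv_k}+\beta^2p_k$. Summing and applying Cauchy–Schwarz proves the lemma. ∎

### B.2 Value Differences

The next lemma applies to both of our algorithms. The argument is that of Zhao et al. (2026, Appendix B.2). Let $Z_{k,h}=(V_{k,h}-V_h^{\pi^k})_+$, which takes values in $[0,H]$.

**Lemma B.2.** With probability at least $1-\delta$, the following holds for every $K'\le K$. Suppose that for all $k\le K'$ and all $h$,

$$V_{k,h}\ge V_h^*\qquad\text{and}\qquad U_{k,h}(x_h^k)\le[\mathbb P_hV_{k,h+1}](x_h^k)+e_{k,h},$$

where $e_{k,h}\ge0$. Put $E=\sum_{k\le K',h}e_{k,h}$ and $S=\sum_{k\le K',h}[\mathbb P_hZ_{k,h+1}](x_h^k)$. Then

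$$\mathrm{Regret}(K')\le2E+4H^2\iota,\qquad S\le2HE+4H^3\iota.$$

*Proof.* Let $M_{k,h}=[\mathbb P_hZ_{k,h+1}](x_h^k)-Z_{k,h+1}(s^k_{h+1})$. These martingale differences are bounded by $H$ and have conditional variance at most $H[\mathbb P_hZ_{k,h+1}](x_h^k)$. Apply Lemma E.2 with $\eta=1/(2H^2)$ for each starting stage. With probability at least $1-\delta$, for all $h$ and $K'$,

$$\sum_{k\le K'}\sum_{h'\ge h}M_{k,h'}\le J:=\frac S{2H}+2H^2\iota.$$

Since $\pi^k$ is greedy, the hypotheses give

$$Z_{k,h}(s_h^k)\le Z_{k,h+1}(s^k_{h+1})+M_{k,h}+e_{k,h}.$$

Telescoping yields $\sum_{k\le K'}Z_{k,h}(s_h^k)\le E+J$ for each $h$. Hence

$$S=\sum_{h\ge2}\sum_{k\le K'}Z_{k,h}(s_h^k)+\sum_{k\le K',h}M_{k,h}\le H(E+J).$$

Rearranging gives the bound on $S$. Finally, optimism gives $\mathrm{Regret}(K')\le\sum_{k\le K'}Z_{k,1}(s_1^k)\le E+J\le2E+4H^2\iota$. ∎

### B.3 Proof of Theorem 5.1

We work on the intersection of $\mathcal E$, the event of Lemma B.2, and one further event introduced in Step 2.

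**Step 1: one-step error.** Fix $(k,h)$ and let $t=t_{k,h}(x_h^k)$. Let $V$ attain the maximum in (4.4) at $x_h^k$. Put

$$W_{k,h}=\max\{V,V^\circ_{h+1}\},\qquad f_{k,h}=f_{t,V,V^\circ_{h+1}}.$$

By (4.2) and Lemma A.3,

$$V^*_{h+1}-2\varepsilon\le W_{k,h}\le V_{i,h+1}\qquad\text{for all }i\le k.\tag{B.1}$$

Let $w$ attain the maximum in $\mathrm{UCB}_{k,h}(f_{k,h},x_h^k)$, and set $u_{k,h}=w-w_{f_{k,h}}$. Choosing $V'=V^\circ_{h+1}$ in (4.4) gives

$$U_{k,h}(x_h^k)\le\big[\mathbb P_h[W_{k,h}]_{[t,t+b]}\big](x_h^k)+b|u_{k,h}^\top\phi_h^k|+2(b+1)\varepsilon.$$

By (B.1), $[W_{k,h}]_{[t,t+b]}\le V_{k,h+1}+(t-V_{k,h+1})_+$. Thus Lemma B.2 applies with $K'=K$ and

$$e_{k,h}=\big[\mathbb P_h(t-V_{k,h+1})_+\big](x_h^k)+b|u_{k,h}^\top\phi_h^k|+2(b+1)\varepsilon.$$

**Step 2: cost of the windows.** The first term of $e_{k,h}$ is the conditional mean of $(t_{k,h}(x_h^k)-y_h^k)_+\in[0,H]$. By Lemma A.1(b), these random variables sum to at most $dH^2+1$. By (E.1), with probability at least $1-\delta$, their conditional means sum to at most $2dH^2+2+4H\iota$. Therefore

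$$E\lesssim dH^2+H\iota+I,\qquad\text{where } I:=b\sum_{k,h}|u_{k,h}^\top\phi_h^k|.\tag{B.2}$$

If $b=0$, Lemma B.2 finishes the proof. Assume from now on that $b>0$.

**Step 3: variance of later targets on earlier samples.** Let $i<k$ and $R\in\{V^*_{h+1},V^{\pi^i}_{h+1}\}$. With $t$ as in Step 1, put

$$D=[W_{k,h}]_{[t,t+b]}-[R]_{[t,t+b]}.$$

By (B.1), $|D|\le\min\{b,\ Z_{i,h+1}+2\varepsilon\}$. Clipping is $1$-Lipschitz, so it does not increase variance. Hence

$$b^2[\mathbb V_hf_{k,h}](x_h^i)\le2[\mathbb V_hR](x_h^i)+2b[\mathbb P_hZ_{i,h+1}](x_h^i)+4b\varepsilon.$$

Let $\sigma_{i,h}^2$ be the smaller of the two possible values of $[\mathbb V_hR](x_h^i)$, and define

$$v_{i,h}=6\varepsilon+\min\Big\{1,\ b^{-2}\big(2\sigma_{i,h}^2+2b[\mathbb P_hZ_{i,h+1}](x_h^i)+4b\varepsilon\big)\Big\}.$$

Then $[\mathbb V_hf_{k,h}](x_h^i)+6\varepsilon\le v_{i,h}$ for every $k>i$, and $v_{i,h}$ does not depend on $k$.

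By Lemma A.2(b), the hypothesis of Lemma B.1 holds at each stage with $\Gamma=22L=O(d\iota)$. Each $u_{k,h}$ is a difference of two elements of $\Theta$, so $|u_{k,h}^\top\phi_h^k|\le1$. Applying Lemma B.1 and then Cauchy–Schwarz over the stages gives

$$I\lesssim d\iota\sqrt{Hb^2\sum_{k,h}v_{k,h}}+bd^2H\iota^2.\tag{B.3}$$

**Step 4: conclusion.** By the definition of $v_{k,h}$, Lemma B.2 and $b\le H$,

$$b^2\sum_{k,h}v_{k,h}\le2\mathrm{Var}_K+2bS+4b+6b^2\lesssim\mathrm{Var}_K+bH(E+H^2\iota).$$

Substituting into (B.2) and (B.3) yields

$$E\lesssim d\iota\sqrt{H\mathrm{Var}_K}+d\iota H\sqrt{b(E+H^2\iota)}+bd^2H\iota^2+dH^2+H\iota.$$

By the AM–GM inequality, the second term, including its implied constant, is at most $(E+H^2\iota)/2+O(bd^2H^2\iota^2)$. Rearranging and applying Lemma B.2 proves (5.1).

For (5.2), we always have $I\le bHK$. If $K\ge d^2\iota^2$, then (B.3) and $v_{k,h}\le7$ give $I\lesssim bd\iota H\sqrt K$. Thus $I\lesssim bH\min\{K,d\iota\sqrt K\}$. Now (B.2) and Lemma B.2 prove (5.2). ∎

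*Proof of Remark 5.8.* Lemma A.1(a) gives optimism by induction. Along episode $k$,

$$V_{k,1}(s_1^k)-\sum_hr_h(x_h^k)=\sum_h\big(U_{k,h}(x_h^k)-y_h^k\big).$$

By Lemma A.1(b), the sum of these quantities over $k$ is at most $dH^2+1+bHK$. Taking expectations proves the claim. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 5.3

Let

$$m=d-5,\qquad n=\lfloor H/2\rfloor,\qquad \kappa=4\ln(m^2n),\qquad B=b/4.$$

The assumptions on $d$ and $H$ give $1\le\kappa\le n/4$ and $H-n-2\ge H/4$.

**Step 1: construction.** The states are $\mathsf{start},\mathsf{lock},\mathsf{dead},\mathsf{safe},\mathsf{goal}$, and the last three are absorbing. The action set is $\{\pm1\}^m$. Every episode begins at $\mathsf{start}$. From there, action $a$ leads to $\mathsf{lock}$ if $a_1=1$ and to $\mathsf{safe}$ otherwise.

For a key $\xi=(\xi_1,\dots,\xi_n)\in\{\pm1\}^{mn}$ and $j\in\{0,1\}$, the MDP $M_{\xi,j}$ has the following transitions from $\mathsf{lock}$.

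- At stage $l+1$ with $l\in[n]$, action $a$ leads to $\mathsf{dead}$ with probability
$$q_l(a)=\frac1{4n}+\frac\kappa{2n}\Big(1-\frac{\langle a,\xi_l\rangle}m\Big)\in\Big[\frac1{4n},\frac12\Big].$$
Otherwise the state remains $\mathsf{lock}$.
- At stage $n+2$, every action leads to $\mathsf{goal}$ if $j=1$ and to $\mathsf{dead}$ if $j=0$.
- At all other stages, every action leads to $\mathsf{dead}$.

The features lie in $\mathbb R^5\times\mathbb R^m$, with one basis vector $e_s$ for each state. Set $\phi(\mathsf{lock},a)=(e_{\mathsf{lock}},a/\sqrt m)/\sqrt2$. Set $\phi(\mathsf{start},a)=(e_{\mathsf{safe}},0)$ if $a_1=-1$. In all remaining cases set $\phi(s,a)=(e_s,0)$.

Every $\mathbb P_hf$ is linear in these features. If $\|f\|_\infty\le1$, the $\mathsf{lock}$ coordinate of $w_h(f)$ is at most $\sqrt2$ in absolute value. The other four state coordinates are at most $1$ in absolute value, and the last block has norm at most $\sqrt2\kappa/n\le1$. So $\|w_h(f)\|^2\le7\le d$.

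Rewards are zero up to stage $n+2$. At later stages,

$$\mu_h=\frac B{H-n-2}\Big(e_{\mathsf{goal}}+\tfrac12e_{\mathsf{safe}},\ 0\Big).$$

Thus rewards lie in $[0,1]$, reaching $\mathsf{goal}$ pays $B$ in total, and reaching $\mathsf{safe}$ pays $B/2$. All values lie in $[0,B]$, so every $M_{\xi,j}$ belongs to $\mathcal M(b)$.

The only random transitions lead to $\mathsf{lock}$ or $\mathsf{dead}$. In $M_{\xi,0}$ both states have value zero under every policy. Hence $M_{\xi,0}$ is variance-free.

**Step 2: the lock is hard to open.** An episode is an *attempt* if it enters $\mathsf{lock}$. Its *guess* is $g=(\pi^k_{l+1}(\mathsf{lock}))_{l\in[n]}\in\{\pm1\}^{mn}$. It *succeeds* if the state at stage $n+2$ is $\mathsf{lock}$. Let $P_j$ be the law of the interaction with $M_{\xi,j}$ for uniformly random $\xi$, and let

$$N=\Big\lfloor\min\Big\{\frac K2,\ \frac{m^2n}{(32\kappa)^2}\Big\}\Big\rfloor.$$

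We claim that

$$P_0(\text{one of the first }N\text{ attempts succeeds})\le\tfrac14.\tag{C.1}$$

Stop the interaction after attempt $N$ or episode $K$, whichever comes first. Let $\hat g$ be the guess of the first successful attempt, and let $\hat g=0$ if there is none.

Flipping one coordinate of $\xi$ changes at most one transition probability per attempt, and changes it by $\kappa/(mn)$. The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. By the chain rule, the divergence between the two stopped histories is at most

$$N\cdot\frac{\kappa^2}{m^2n^2}\cdot8n\le\frac1{128}.$$

By Pinsker's inequality, their total variation distance is at most $1/16$. Each coordinate of $\hat g$ lies in $[-1,1]$, so its product with the same coordinate of $\xi$ has mean at most $1/16$. Summing over coordinates gives

$$\mathbb E\langle\hat g,\xi\rangle\le mn/16.\tag{C.2}$$

Define

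$$p_+=P_0\big(\langle\hat g,\xi\rangle\ge mn/2\big),\qquad p_-=P_0\big(\hat g\ne0,\ \langle\hat g,\xi\rangle<mn/2\big).$$

Given $\xi$ and the past, a guess with $\langle g,\xi\rangle<mn/2$ succeeds with probability at most

$$\exp\Big(-\sum_lq_l(g_l)\Big)\le e^{-\kappa/4}=\frac1{m^2n}.$$

Hence $p_-\le N/(m^2n)\le1/1024$. By (C.2), $p_+/2-p_-\le1/16$. Therefore $p_++p_-\le1/8+3/1024<1/4$, which proves (C.1).

**Step 3: the trade-off.** Let $T$ be the number of attempts in $K$ episodes. In $M_{\xi,0}$ the regret is exactly $BT/2$. In $M_{\xi,1}$ the guess $\xi$ earns $B(1-\frac1{4n})^n\ge3B/4$, so the regret is at least $B(K-T)/4$.

Suppose that $P_0(T\le N)\ge1/2$. By (C.1), with $P_0$-probability at least $1/4$ we have $T\le N$ and no attempt succeeds. The MDPs $M_{\xi,0}$ and $M_{\xi,1}$ behave identically until a success, so this event has the same probability under $P_1$. The expected regret under $P_1$ is then at least

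$$\frac14\cdot\frac B4\cdot\frac K2=\frac{bK}{128},$$

which contradicts the hypothesis.

Thus $P_0(T\ge N+1)>1/2$. For some $\xi$, the expected regret on $M_{\xi,0}$ is therefore at least

$$\frac{B(N+1)}4\ge\frac b{16}\min\Big\{\frac K2,\ \frac{m^2n}{(32\kappa)^2}\Big\}.$$

This regret is less than $bK/128$ by hypothesis, so the minimum is attained by its second argument. That argument is $\Omega(d^2H/\ln^2(dH))$. ∎

### C.2 Proof of Corollary 5.7

The upper bound follows from (5.2) with $\delta=1/(2K)$ and the trivial bound $HK$. The lower bound follows from the next two lemmas. They adapt standard constructions (Domingues et al., 2021; Zhou et al., 2021).

**Lemma C.1.** For $d\ge8$ and $H\ge2$, every algorithm has expected regret $\Omega(\min\{HK,dH^2\})$ on some deterministic linear MDP.

*Proof.* Let $m=d-3$ and $n=\lfloor H/2\rfloor$. Take an initial state $\mathsf{run}$, absorbing states $\mathsf{dead}$ and $\mathsf{goal}$, and actions $0,\dots,m$. Use one basis vector as the feature of each pair $(\mathsf{run},a)$, and one for each absorbing state.

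Action $0$ stays at $\mathsf{run}$. Every other action leads to $\mathsf{dead}$, except for one uniformly random stage-action pair in $[n]\times[m]$, which leads to $\mathsf{goal}$. The state $\mathsf{goal}$ pays $1$ at each stage after $n$, and all other rewards are zero.

An episode tests at most one pair. Hence episode $k\le mn/2$ misses $\mathsf{goal}$ with probability at least $1-k/(mn)\ge1/2$. Each miss costs at least $H/2$. ∎

**Lemma C.2.** For $d\ge8$, $H\ge2$ and $b\in[0,1]$, every algorithm has expected regret $\Omega(bH\min\{K,d\sqrt K\})$ on some MDP in $\mathcal M(b)$.

*Proof.* Let $m=d-2$ and $\gamma=\min\{1/(4m),\,1/(8\sqrt K)\}$. Take states $s\in\{0,1\}$ and actions $a\in\{\pm1\}^m$. For independent uniform vectors $\xi_h\in\{\pm1\}^m$, set

$$\phi(s,a)=(e_s,a/\sqrt m)/\sqrt2,\qquad r_h(s,a)=bs,\qquad\mathbb P_h(1|s,a)=\tfrac12+\gamma\langle a,\xi_h\rangle.$$

For $\|f\|_\infty\le1$ we have $\|w_h(f)\|^2\le4+8\gamma^2m^2\le d$, so this is a linear MDP. Transitions do not depend on $s$, so $V_h^*(1)-V_h^*(0)=b$ for $h\le H$. The MDP therefore belongs to $\mathcal M(b)$.

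At a stage $h<H$, each coordinate in which $a_h^k$ differs from $\xi_h$ adds $2b\gamma$ to the suboptimality gap of the action. Flipping one coordinate of $\xi_h$ changes the law of the history by divergence at most $K(2\gamma)^2\cdot16/3\le1/3$. The total variation distance is then at most $1/2$. So each coordinate of each action is wrong with probability at least $1/4$.

Expected regret equals the expected sum of the gaps. It is therefore at least $b\gamma mK(H-1)/2$. ∎

## Appendix D. Proof of Theorem 5.5

In a deterministic linear MDP, a predicted sample satisfies

$$\mathbb P_h(\{s\}|x_h^k)=\sum_{i<k:\,s^i_{h+1}=s}\alpha_i\qquad\text{for every }s.$$

The true next state has total coefficient $1$, and all other states have total coefficient $0$. Every prediction is therefore correct, and the phase never ends.

Now consider an arbitrary linear MDP, and let $\tau\le K$ be the last episode of the phase. For a predicted sample let $p_{k,h}=\mathbb P_h(s'\ne\hat s^k_{h+1}\mid x_h^k)$. For other samples let $p_{k,h}=0$. Since $(1-p)e^p\le1$, the process

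$$\mathbf 1\{\text{no wrong prediction so far}\}\cdot\exp\Big(\sum_{\text{samples so far}}p_{k,h}\Big)$$

is a supermartingale. By Ville's inequality, $\sum_{k<\tau}\sum_hp_{k,h}\le\iota$ with probability at least $1-\delta$. We work on this event.

A predicted sample with $i<\tau$ has $s^i_{h+1}=\hat s^i_{h+1}$. Hence, simultaneously for all $f:\mathcal S\to[0,H]$,

$$\big|[\mathbb P_hf](x_h^i)-f(s^i_{h+1})\big|\le Hp_{i,h}.$$

It follows that $w_h(V_{k,h+1})\in\mathcal D_{k,h}$ for all $k\le\tau$. Since $0\le V_{k,h+1}\le H-h$, we obtain $U_{k,h}\ge\mathbb P_hV_{k,h+1}$. Backward induction gives $V_{k,h}\ge V_h^*$.

Let $w$ attain the maximum that defines $U_{k,h}(x_h^k)$, and put $u_{k,h}=(w-w_h(V_{k,h+1}))/H$. Then $\|u_{k,h}\|\le2\sqrt d$ and

$$\sum_{i<k:\ (i,h)\text{ predicted}}|u_{k,h}^\top\phi_h^i|\le2\iota.$$

Moreover,

$$U_{k,h}(x_h^k)-[\mathbb P_hV_{k,h+1}](x_h^k)\le e_{k,h}:=H\min\{1,|u_{k,h}^\top\phi_h^k|\}.$$

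At each stage, apply Lemma B.1 to the predicted samples with $v_i=\varepsilon$ and $\Gamma=2\iota$. These samples contribute $O(dH\iota^2)$ to $\sum_ke_{k,h}$. At most $d$ samples per stage are not predicted, and each contributes at most $H$. Hence $\sum_{k\le\tau,h}e_{k,h}=O(dH^2\iota^2)$.

For the analysis, set $V_{k,h}=0$ for $k>\tau$. Lemma B.2 with $K'=\tau$ completes the proof. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Ville's inequality).** A nonnegative supermartingale with initial value $1$ ever reaches $1/\delta'$ with probability at most $\delta'$.

**Lemma E.2 (Freedman, 1975; time-uniform form in Foster et al., 2024).** Let $M_1,\dots,M_T$ be martingale differences with $|M_t|\le R$, and fix $\eta\in(0,1/R]$. With probability at least $1-\delta'$, for all $T'\le T$,

$$\sum_{t\le T'}M_t\le\eta\sum_{t\le T'}\mathbb E_{t-1}M_t^2+\frac{\ln(1/\delta')}\eta.$$

For adapted $Y_t\in[0,R]$, the choices $M_t=\mathbb E_{t-1}Y_t-Y_t$ and $\eta=1/(2R)$ give

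$$\sum_t\mathbb E_{t-1}Y_t\le2\sum_tY_t+4R\ln(1/\delta').\tag{E.1}$$

**Lemma E.3 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** If $\|z_k\|\le R$ and $\Sigma_k=\lambda I+\sum_{i<k}z_iz_i^\top$ with $\lambda>0$, then

$$\sum_{k=1}^K\min\{1,\|z_k\|^2_{\Sigma_k^{-1}}\}\le2d\ln\Big(1+\frac{KR^2}{d\lambda}\Big).$$
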